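# Estimation with Partial Knowledge under Weak Dependence: Obliqueness, Minimax Regret and the Dimension of the Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider estimating a signal from measurements when only the joint law of each with a third variable, the instrument, is known. Two estimators are available: an oblique one, and a two-step one that is minimax regret when the signal is described by its conditional mean and second moment. We ask whether the oblique estimator can be the robust choice once the entire laws are used, and what decides between the two. We answer in the limit of weak signal–instrument dependence, assuming continuous measurements, a complete instrument whose validity the known laws do not refute, and a prior that is a mixture of densities on smooth manifolds. To leading order, the minimax regret estimator then solves a regularized oblique equation. Its weight is the mean projection onto the tangent spaces of the prior, which for scalar signals is the information dimension. Thus priors with a density lead to the two-step estimator, discrete priors to the oblique one, and sparse priors in general to neither. We also give a non-asymptotic condition under which the oblique estimator of a discrete signal is exactly minimax, and a fractal prior for which the solution oscillates between the two.**

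***Index Terms*—Bayesian estimation, partial knowledge, minimax regret, instrumental variables, information dimension.**

## I. Introduction

Estimators must often be learned without any example in which the signal $X$ and the measurements $Y$ appear together. We may wish to label images, for instance, when the data consist of captioned images and labeled texts. Each of $X$ and $Y$ has then been recorded with a third variable $Z$, called the instrument. Unlimited data reveal the laws of $(X,Z)$ and $(Y,Z)$, but not that of $(X,Y)$.

Michaeli and Eldar [1] proposed two estimators for this setting. The *oblique* estimator solves $\mathbb E[g(Y)|Z]=\mathbb E[X|Z]$. It is suited to a *valid* instrument, meaning that $X$ and $Z$ are independent given $Y$, and can otherwise be very poor. The *two-step* estimator is $\mathbb E[\mathbb E[X|Z]|Y]$. It is the robust alternative, since it minimizes the worst-case regret [1, Theorem 8]. That worst case, however, ranges over all signals with given $\mathbb E[X|Z]$ and $\mathbb E|X|^2$. The extension in [2] is of the same kind. Whether the signal is binary, sparse or continuous plays no role in either.

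In this paper we keep that information and ask which property of the problem selects between the two estimators. When the signal depends weakly on the instrument, and under the assumptions of Section II-B, the answer is the dimension of the prior. We show that the minimax regret estimator is, to leading order, the solution of

$$\boldsymbol D\,g(Y)+(\boldsymbol I-\boldsymbol D)\,\mathbb E\big[\mathbb E[g(Y)|Z]\,\big|\,Y\big]=\mathbb E\big[\mathbb E[X|Z]\,\big|\,Y\big],\tag{1}$$

where $\boldsymbol D$ is the average projection onto the tangent spaces of the prior. The two estimators of [1] are the cases $\boldsymbol D=\boldsymbol I$ and $\boldsymbol D=\boldsymbol 0$. In particular, for discrete signals the worst-case design leads to the oblique estimator, although the instrument is never assumed to be valid.

Several lines of work are related. The two-step estimator is studied in [3], with worst-case bounds under a bounded violation of conditional mean independence. The data combination literature describes the sets of parameters compatible with two marginals [4], [5]. Equations of the form (1) with a scalar weight appear in regularized instrumental regression [6], [7], and in k-class and anchor regression [8], [9]. There the weight is set by the sample size or by the assumed strength of a distribution shift. We are not aware of an earlier result in which it is determined by the prior.

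Our proof rests on the different behavior of tangential and normal perturbations of a measure. This distinction is known in optimal transport [10]–[12], and we prove the versions that we need. A parallel phenomenon is the role of the information dimension [13] in low-noise estimation [14].

Section II formulates the problem, and Section III gives two expressions for the worst-case regret. Section IV contains the main theorem. Sections V and VI treat discrete and fractal priors, and Section VII works out a sparse example.

## II. Problem Formulation

The random variables (RVs) $X$, $Y$ and $Z$ take values in $\mathbb R^M$, $\mathbb R^N$ and $\mathbb R^Q$, and $\mathbb E|X|^2<\infty$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. The spaces of square-integrable $\mathbb R^M$-valued functions of $Y$ and of $Z$ are $L^2(Y)$ and $L^2(Z)$. We define

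$$Tg(Z)=\mathbb E[g(Y)|Z],\qquad T^*a(Y)=\mathbb E[a(Z)|Y],\qquad S=T^*T.$$

The operator $S$ is self-adjoint, satisfies $0\preceq S\preceq I$, and commutes with constant matrices. With $\phi(Z)=\mathbb E[X|Z]$, the oblique equation is $Tg=\phi$ and the two-step estimator is $T^*\phi$.

### A. Objectives

Let $\mathcal A$ be the set of all laws of $(X,Y,Z)$ with the given marginals $P_{XZ}$ and $P_{YZ}$. This is model M2 of [1], with discrete and singular signals allowed. The worst-case regret of $g\in L^2(Y)$ is

$$R(g)=\sup_{\mathcal A}\Big\{\mathbb E|X-g(Y)|^2-\mathbb E\big|X-\mathbb E[X|Y]\big|^2\Big\}=\sup_{\mathcal A}\big\|\mathbb E[X|Y]-g\big\|^2 .$$

Minimizing $R$ is the same as maximizing the *gain* $G(g)=\mathbb E|X|^2-R(g)$.

### B. Assumptions

We fix $P_{YZ}$ and let $P_{XZ}$ depend on a parameter $\varepsilon\to0$. The dependence of $X$, $\mathcal A$, $R$ and $G$ on $\varepsilon$ is suppressed.

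**A1 (continuous measurements).** Given $Z$, the RV $Y$ has a Lebesgue density $f_{Y|Z}$.

**A2 (completeness).** The operator $T$ is injective. This is the usual condition for uniqueness of the oblique estimator [6].

**A3 (weak dependence, unrefuted validity).** The set $\mathcal A$ contains the law of a triplet $(X_0,Y,Z)$ in which $X_0$ and $Z$ are independent given $Y$. Moreover, $\mathbb E[X_0|Y]=\varepsilon\theta(Y)$ for a fixed $\theta\in L^2(Y)$, and the law of $(X_0,Y)$ tends to $\mu\otimes P_Y$ in total variation. We call $\mu$ the prior.

**A4 (rectifiable prior).** There are countably many disjoint Borel sets $E_j$ of total $\mu$-mass one. Each lies in a $C^1$ submanifold of $\mathbb R^M$ of some dimension between $0$ and $M$, and on $E_j$ the prior has a density with respect to the volume of that submanifold.

The true law may be any member of $\mathcal A$. Assumption A3 says only that one member has a valid instrument. It holds, for example, if $X_0$ given $Y=\boldsymbol y$ has law $(1+\varepsilon k(\boldsymbol x,\boldsymbol y))\mu(d\boldsymbol x)$, where $\mu$ has zero mean and finite variance, $k$ is bounded, and $\int k(\boldsymbol x,\boldsymbol y)\mu(d\boldsymbol x)=0$.

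By A3, the law of $(X_0,Y,Z)$ tends to $\mu\otimes P_{YZ}$ in total variation, and $\phi=\varepsilon T\theta$. The oblique estimator is therefore $\varepsilon\theta$, and the two-step estimator is $\varepsilon S\theta$.

### C. The Dimension Matrix

For $\boldsymbol x\in E_j$, let $\boldsymbol\Pi(\boldsymbol x)$ be the orthogonal projection onto the tangent space of the corresponding submanifold. Set $\boldsymbol\Pi=\boldsymbol 0$ elsewhere. The *dimension matrix* of the prior is

$$\boldsymbol D=\int\boldsymbol\Pi(\boldsymbol x)\,\mu(d\boldsymbol x),\qquad \boldsymbol 0\preceq\boldsymbol D\preceq\boldsymbol I .$$

It equals $\boldsymbol I$ exactly when $\mu$ has a density, and $\boldsymbol 0$ exactly when $\mu$ is discrete. For a sparse prior with densities on coordinate subspaces, it is diagonal with entries $\mu(x_i\neq0)$. For $M=1$ it is the mass of the continuous part of $\mu$, which for finite variance is Rényi's information dimension [13].

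## III. The Worst-Case Regret

The regret compares $g$ with the best function of $Y$. When $Y$ is continuous, its fine structure can imitate a source of randomness, so this competitor may be randomized. We call $(X,Y,Z,W)$ *admissible* if the law of $(X,Y,Z)$ is in $\mathcal A$, and $W$ is square integrable and independent of $Z$ given $Y$.

**Lemma 1:** *Under A1,*

$$R(g)=\sup\big\{\mathbb E|X-g(Y)|^2-\mathbb E|X-W|^2\big\},$$

*where the supremum is over admissible quadruples.*

*Proof:* See Appendix A. The argument is a purification in the manner of [15]. ∎

Completing the square, each admissible quadruple with $m=\mathbb E[X|Y]$ bounds the gain of every estimator:

$$G(g)\le\|m\|^2+\mathbb E|X-W|^2-\|g-m\|^2 .\tag{2}$$

Under A1 and A3, taking $X=W=X_0$ gives $G(0)\le0$, so $G(0)=0$. The gain is thus the reduction in worst-case regret relative to the zero estimator. Bounds in the other direction come from the following identity.

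**Lemma 2:** *Assume A1. Let $a\in L^2(Z)$ and $V=a(Z)-T^*a(Y)$. Then*

$$R(T^*a)=\mathbb E|X-a(Z)|^2-\inf\mathbb E|X-W-V|^2,\tag{3}$$

*where the infimum is over admissible quadruples.*

*Proof:* Admissibility gives $\mathbb E[V|Y,W]=0$. Hence $\mathbb E[W^TV]=0$ and $\mathbb E[a(Z)^TV]=\mathbb E|V|^2$. Writing $X-T^*a(Y)=X-a(Z)+V$, we obtain

$$\mathbb E|X-T^*a(Y)|^2=\mathbb E|X-a(Z)|^2+2\,\mathbb E[(X-W)^TV]-\mathbb E|V|^2 .$$

Subtract $\mathbb E|X-W|^2$ and apply Lemma 1. ∎

Taking $a=\phi$ and dropping the infimum gives the bound of [1, Theorem 11]. The geometry of the prior enters through the dropped term.

## IV. Minimax Regret Estimation under Weak Dependence

### A. The Estimator

Let $\Lambda=\boldsymbol D+(\boldsymbol I-\boldsymbol D)S$, so that (1) reads $\Lambda g=T^*\phi$. We define an operator $F$ in an eigenbasis of $\boldsymbol D$. On a coordinate with eigenvalue $d>0$ it is $S(d+(1-d)S)^{-1}$, and on a coordinate with eigenvalue $0$ it is the identity. Then $F$ is self-adjoint, and

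$$F\Lambda=\Lambda F=S,\qquad 0\preceq F\preceq I .\tag{4}$$

Under A2, both $F$ and $\Lambda\succeq S$ are injective. Equation (1) therefore has the unique solution $g^\star=\varepsilon F\theta$.

**Theorem 3:** *Under A1–A4, the following hold as $\varepsilon\to0$.*

*(a) The minimax regret is*

$$\inf_gR(g)=\mathbb E|X|^2-\varepsilon^2\langle\theta,F\theta\rangle+o(\varepsilon^2).$$

*(b) Any estimators $g_\varepsilon$ with $R(g_\varepsilon)\le\inf R+o(\varepsilon^2)$ satisfy $\|g_\varepsilon-g^\star\|=o(\varepsilon)$.*

*(c) For every $c\in L^2(Y)$, with $e=\theta-\Lambda c$,*

$$R(\varepsilon Sc)=\inf R+\varepsilon^2\langle e,Fe\rangle+o(\varepsilon^2).$$

*(d) If $\boldsymbol D$ is invertible, then $R(g^\star)=\inf R+o(\varepsilon^2)$. For general $\boldsymbol D$, let $g^\delta$ solve (1) with $\boldsymbol D$ replaced by $\boldsymbol D+\delta(\boldsymbol I-\boldsymbol D)$, where $0<\delta<1$. Then $\lim_{\delta\to0}\lim_{\varepsilon\to0}\varepsilon^{-2}(R(g^\delta)-\inf R)=0$.*

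*Proof:* See Appendix D. ∎

### B. Normal and Tangential Displacements

The theorem has a geometric explanation. Start from the triplet with a valid instrument, and displace the signal by a small amount that depends on $Y$ and $Z$ and has zero mean given $Z$. This changes $\mathbb E[X|Y]$.

A displacement that is normal to the prior smears an atom or thickens a surface. The known law of $(X,Z)$ rules it out, as the next lemma quantifies.

**Lemma 4:** *Assume A2–A4. Fix $a\in L^2(Z)$ and let $V=a(Z)-T^*a(Y)$. For any choice of admissible quadruples, one for each $\varepsilon$,*

$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\,\mathbb E|X-W-\varepsilon V|^2\ \ge\ \mathbb E[V^T(\boldsymbol I-\boldsymbol D)V].$$

*Proof:* See Appendix B. ∎

A tangential displacement, in contrast, can be hidden completely.

**Lemma 5:** *Assume A3 and A4. Let $c\in L^2(Y)$ be bounded, and let $U=Tc(Z)-c(Y)$. On an enlarged probability space there is an RV $X$ such that $(X,Z)$ has exactly the law of $(X_0,Z)$ and*

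$$\|X-X_0-\varepsilon\boldsymbol\Pi(X_0)U\|=o(\varepsilon).$$

*Proof:* See Appendix C. ∎

The instrument can thus be trusted in normal directions, but not in tangential ones. The matrix $\boldsymbol D$ records how often each direction is tangential.

### C. Equivalence with the Two Earlier Estimators

**Corollary 6:** *Assume A1–A4. The two-step estimator is minimax up to $o(\varepsilon^2)$ if and only if $(\boldsymbol I-\boldsymbol D)(I-S)\theta=0$. The estimator $g^\star$ is the oblique one if and only if $\boldsymbol D(I-S)\theta=0$.*

*Proof:* For the first claim, take $c=\theta$ in Theorem 3(c). Then $e=(\boldsymbol I-\boldsymbol D)(I-S)\theta$, and $F$ is nonnegative and injective. The second claim follows from $\Lambda(I-F)=\boldsymbol D(I-S)$ and the injectivity of $\Lambda$. ∎

Suppose that $X$ is scalar and that $\theta(Y)$ is not almost surely a function of $Z$, so that $S\theta\ne\theta$. The first case then occurs exactly when the prior has a density, and the second exactly when it is discrete.

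### D. Relation to Regularized Instrumental Regression

When $\boldsymbol D=d\boldsymbol I$, equation (1) is the normal equation of

$$\min_g\ (1-d)\,\mathbb E|\phi(Z)-Tg(Z)|^2+d\,\mathbb E|\phi(Z)-g(Y)|^2 .$$

This is a k-class criterion [9] with $k=1-d$, in which the unobserved response is replaced by $\phi(Z)$. The population version of the joint method of [3], with weight $w\in(0,1)$, corresponds to $d=1/w>1$. It therefore moves away from the two-step estimator in the opposite direction.

For invertible $\boldsymbol D$, we can compute $g^\star$ by repeating the two regressions used in [1]:

$$g_0=T^*\phi,\qquad g_{k+1}=T^*\phi+(\boldsymbol I-\boldsymbol D)(g_k-T^*Tg_k).$$

This iteration contracts by the factor $1-\lambda_{\min}(\boldsymbol D)$.

## V. Exact Optimality of Obliqueness for Discrete Signals

For discrete signals, the conclusion can hold without taking a limit. The next theorem concerns a single pair of marginals.

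**Theorem 7:** *Assume A1, and let $X$ take values in an alphabet whose points are at least $\Delta$ apart. Suppose that $\mathcal A$ contains a law with a valid instrument, and let $g_{\rm OB}=\mathbb E[X|Y]$ under that law. If $g_{\rm OB}=T^*a$ for some $a\in L^2(Z)$ with $|a(Z)-g_{\rm OB}(Y)|\le\Delta/6$ almost surely, then $g_{\rm OB}$ is oblique and*

$$R(g)\ge R(g_{\rm OB})+\|g-g_{\rm OB}\|^2\quad\text{for all }g\in L^2(Y).$$

*Proof:* Validity gives $Tg_{\rm OB}=\phi$. Using the valid law and $W=X$ in (2), we get $G(g)\le\|g_{\rm OB}\|^2-\|g-g_{\rm OB}\|^2$. It remains to show that $G(g_{\rm OB})\ge\|g_{\rm OB}\|^2$.

Let $r=\Delta/6$. If the alphabet has a point $\boldsymbol x$ with $|\boldsymbol x-\boldsymbol w|<2r$, that point is unique and we set $\zeta(\boldsymbol w)=\boldsymbol x-\boldsymbol w$. Otherwise we set $\zeta(\boldsymbol w)=0$. Every point $\boldsymbol x'$ of the alphabet satisfies

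$$|\boldsymbol x'-\boldsymbol w|^2\ge2r\,|\boldsymbol x'-\boldsymbol w-\zeta(\boldsymbol w)| .$$

This is immediate if no such $\boldsymbol x$ exists or if $\boldsymbol x'=\boldsymbol x$. Otherwise $\ell=|\boldsymbol x'-\boldsymbol x|\ge6r$, and the left side is at least $(\ell-2r)^2\ge2r\ell$.

Since $V=a(Z)-g_{\rm OB}(Y)$ satisfies $|V|\le r$, it follows that

$$|X-W-V|^2\ge|V|^2-2\zeta(W)^TV .$$

The last term has zero mean, so the infimum in (3) is at least $\mathbb E|V|^2$. Finally, $\langle\phi,a\rangle=\|g_{\rm OB}\|^2$ and $\|a\|^2=\|g_{\rm OB}\|^2+\mathbb E|V|^2$. Substituting in (3) gives $R(g_{\rm OB})\le\mathbb E|X|^2-\|g_{\rm OB}\|^2$. ∎

For example, let $X\in\{0,1\}$ and let $a$ take values in a subinterval of $[0,1]$ of length $1/6$. If $\mathbb P(X=1|Z)=TT^*a(Z)$, then the oblique estimator $T^*a$ is the unique minimax regret estimator, however weakly $Y$ and $Z$ are related.

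## VI. Fractal Priors

Assumption A4 cannot simply be dropped. A prior may look discrete at some scales and continuous at others, and the estimator follows it. Related scale effects appear in [14], [16].

**Theorem 8:** *Assume A1 and A2, and let $M=1$ and $|\theta|\le1$. There are a family satisfying A3, with a nonatomic singular prior, and a sequence $\varepsilon_n\to0$ with the following property. If $R(g_n)\le\inf R+\varepsilon_n^3$ at $\varepsilon=\varepsilon_n$, then in $L^2$ the estimators $g_n/\varepsilon_n$ tend to $\theta$ along odd $n$ and to $S\theta$ along even $n$.*

*Proof:* See Appendix E. ∎

## VII. Application to a Sparse Signal

Let $Y$ and $Z$ be jointly normal and standardized, with correlation $\rho\in(0,1)$. Then A1 holds, and so does A2, since $T$ multiplies the $k$th Hermite polynomial by $\rho^k$. Let $P_{XZ}$ be generated by

$$X_0=\beta\,(\xi+\varepsilon Y/d),$$

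where $\beta$ is Bernoulli with parameter $d\in(0,1]$, $\xi$ is standard normal, and $\beta$, $\xi$ and $(Y,Z)$ are independent. Here $\theta(y)=y$, $S\theta=\rho^2\theta$, $\boldsymbol D=d$, and $\sigma_{XZ}=\mathbb E[XZ]=\varepsilon\rho$. With $\lambda=d+(1-d)\rho^2$, the three estimators are

$$\text{two-step: }\ \sigma_{XZ}\,\rho\,Y,\qquad\text{oblique: }\ \frac{\sigma_{XZ}}{\rho}\,Y,\qquad g^\star:\ \frac{\sigma_{XZ}\,\rho}{\lambda}\,Y .$$

By Theorem 3(c) with $c=\kappa\theta$, the estimator $\kappa\sigma_{XZ}\rho Y$ has gain $\sigma_{XZ}^2(2\kappa-\lambda\kappa^2)+o(\varepsilon^2)$. Table I evaluates this formula.

TABLE I: Limit of $G/\sigma_{XZ}^2$ for $\rho^2=0.1$. Larger is better.

| $d$ | Two-step | Oblique | $g^\star$ |
|---|---|---|---|
| 1 | 1.00 | −80 | 1.00 |
| 0.5 | 1.45 | −35 | 1.82 |
| 0.1 | 1.81 | 1.00 | 5.26 |
| 0.01 | 1.89 | 9.10 | 9.17 |

In the limit, the two-step estimator obtains the fraction $\lambda(2-\lambda)$ of the attainable gain. This fraction is arbitrarily small when $d$ and $\rho$ are small. The oblique estimator has a larger limiting gain than the two-step estimator exactly when $d<\rho^2/(1+\rho^2)$.

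## VIII. Conclusions

Under A1–A4, obliqueness and the two-step rule are the two ends of one worst-case design, and the dimension matrix of the prior selects the point between them.

The result has several limits. Theorem 3 concerns the $\varepsilon^2$ term of the regret, whose leading term is the same for all three estimators, and it gives no rate for the remainder. The nearly worst-case laws that we construct vary rapidly with $\boldsymbol y$. The model of [1] allows this, but a smoothness constraint would define a different problem. We have not determined the analog of (1) for incomplete instruments, or for marginals that refute validity.

## Appendix A: Proof of Lemma 1

Taking $W=\mathbb E[X|Y]$ shows that $R(g)$ is at most the supremum. For the converse, fix an admissible quadruple and let $U=W-g(Y)$. The objective equals

$$2\,\mathbb E[X^TU]-2\,\mathbb E[g(Y)^TU]-\mathbb E|U|^2.\tag{5}$$

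This is continuous in $U\in L^2$, and quantizing $U$ preserves its independence of $Z$ given $Y$. We may therefore assume that $U$ takes finitely many values $\boldsymbol u_j$. Let $p_j(\boldsymbol y)=\mathbb P(U=\boldsymbol u_j|Y=\boldsymbol y)$.

Split each dyadic cube $C\subset\mathbb R^N$ of side $2^{-n}$ into sets of volumes $\int_Cp_j$, and let $h_n=\boldsymbol u_j$ on the $j$th set. Then

$$\int f\,1\{h_n=\boldsymbol u_j\}\to\int f\,p_j$$

for continuous, compactly supported $f$, and hence for every integrable $f$.

Put $U_n=h_n(Y)$. Taking $f=f_{Y|Z}(\cdot|\boldsymbol z)$ shows that the law of $(U_n,Z)$ tends to that of $(U,Z)$ in total variation. Taking for $f$ the coordinates of $g f_Y$ shows that $\mathbb E[g(Y)^TU_n]\to\mathbb E[g(Y)^TU]$.

By maximal coupling given $Z$, construct $U_n'$ such that $(U_n',Z)$ has the law of $(U,Z)$ and $\mathbb P(U_n'\ne U_n)\to0$. Draw $X_n$ from the conditional law of $X$ given $(U,Z)$, evaluated at $(U_n',Z)$. Then the law of $(X_n,Y,Z)$ is in $\mathcal A$, and $\mathbb E[X_n^TU_n]\to\mathbb E[X^TU]$ by the Cauchy–Schwarz inequality. Since $g+h_n$ is a function of $Y$,

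$$R(g)\ge\mathbb E|X_n-g(Y)|^2-\mathbb E|X_n-g(Y)-U_n|^2 .$$

The right side tends to (5).

## Appendix B: Proof of Lemma 4

*Flat pieces.* Fix $\eta\in(0,1)$. By A4 there are finitely many disjoint compact sets $K_i$ of total $\mu$-mass at least $1-\eta$, linear subspaces $L_i$ with orthogonal projections $\boldsymbol\Pi_i$, and $\eta$-Lipschitz maps $\psi_i:L_i\to L_i^\perp$, such that:

- $K_i$ lies in the graph $\{\boldsymbol t+\psi_i(\boldsymbol t):\boldsymbol t\in L_i\}$;
- $\|\boldsymbol\Pi(\boldsymbol x)-\boldsymbol\Pi_i\|_{\rm op}\le\eta$ on $K_i$;
- the image of $\mu|_{K_i}$ under $\boldsymbol\Pi_i$ has a density $f_i$ with respect to Lebesgue measure on $L_i$, taken to be a unit mass if $L_i=\{0\}$.

Indeed, a $C^1$ manifold is locally the graph, over a ball in its tangent space, of a map with arbitrarily small derivative. Composing with the nearest-point map onto the ball extends this map to the whole subspace. We cover each $E_j$ by countably many such patches, make the resulting subsets of $E_j$ disjoint, keep finitely many, and pass to compact subsets.

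*A lower bound.* Let $\xi=(X-W)/\varepsilon$. We may work along a sequence on which $\mathbb E|\xi-V|^2$ tends to its lower limit. We may also assume that this limit is finite, so that $\mathbb E|\xi|^2\le C$.

Choose Lipschitz functions $\chi_i$ with values in $[0,1]$ and disjoint supports, each equal to one on a neighborhood of $K_i$. Let $\boldsymbol\Pi_i^\perp=\boldsymbol I-\boldsymbol\Pi_i$ and

$$B=\sum_i\chi_i(W)\,\boldsymbol\Pi_i^\perp V .$$

Since $|B|^2\le B^TV$,

$$|\xi-V|^2\ge2B^T(V-\xi)-|B|^2\ge B^TV-2B^T\xi .\tag{6}$$

*The first term.* Let $h_\varepsilon(Y)=\mathbb E[\chi_i(W)|Y]-\int\chi_i\,d\mu$. Admissibility gives

$$Th_\varepsilon(Z)=\mathbb E[\chi_i(W)|Z]-\int\chi_i\,d\mu .$$

This tends to zero in $L^2$, because $\|X-W\|\to0$ and $P_{XZ}\to\mu\otimes P_Z$ in total variation. By A2, every weak limit point of $h_\varepsilon$ is zero. As $|h_\varepsilon|\le1$, we get $\mathbb E[h_\varepsilon(Y)q(Y)]\to0$ for every integrable $q$.

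Take $q(Y)=\mathbb E[V^T\boldsymbol\Pi_i^\perp V|Y]$. Since $W$ and $V$ are independent given $Y$,

$$\lim\mathbb E[B^TV]=\sum_i\Big(\int\chi_i\,d\mu\Big)\mathbb E[V^T\boldsymbol\Pi_i^\perp V]\ \ge\ \mathbb E[V^T(\boldsymbol I-\boldsymbol D)V]-2\eta\,\mathbb E|V|^2 .\tag{7}$$

The inequality holds because $\sum_i\chi_i\boldsymbol\Pi_i^\perp$ differs from $\boldsymbol I-\boldsymbol\Pi$ by at most $\eta$ on $\bigcup K_i$, and by at most one elsewhere.

*The second term.* We have $B^T\xi=V^T\Xi$, where $\Xi=\sum_i\chi_i(W)\boldsymbol\Pi_i^\perp\xi$. We show that $\Xi$ is nearly a function of $W$. The map

$$H_i(\boldsymbol w)=\psi_i(\boldsymbol\Pi_i\boldsymbol w)-\boldsymbol\Pi_i^\perp\boldsymbol w$$

vanishes on $K_i$. Hence $|\boldsymbol\Pi_i^\perp\xi-H_i(W)/\varepsilon|\le\eta|\xi|$ whenever $X\in K_i$.

Let $r=\eta^{-1/2}$, let $[\cdot]_r$ denote the nearest-point map onto the centered ball of radius $r$, and set

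$$\Psi=\sum_i\chi_i(W)\,[H_i(W)/\varepsilon]_r .$$

This is a bounded function of $W$, so $\mathbb E[V^T\Psi]=0$.

Let $E$ be the event that $X\in\bigcup K_i$ and $|\xi|\le r$. For small $\varepsilon$ we have $\mathbb P(E^c)\le(C+2)\eta$. Also, for small $\varepsilon$, on $E$ the relation $X\in K_i$ implies $\chi_i(W)=1$. Thus $|\Xi-\Psi|\le\eta|\xi|$ on $E$, while $|\Xi-\Psi|\le|\xi|+r$ always.

Since $\mathbb E[(|\xi|+r)^21_{E^c}]\le4C+4$, the Cauchy–Schwarz inequality gives

$$|\mathbb E[B^T\xi]|\le\eta\sqrt C\,\|V\|+2\sqrt{C+1}\;\|V1_{E^c}\| .\tag{8}$$

The law of $V$ is fixed and square integrable. The right side of (8) is therefore bounded by a quantity that does not depend on $\varepsilon$ and vanishes as $\eta\to0$. Combining (6)–(8) and letting $\eta\to0$ proves the lemma.

## Appendix C: Proof of Lemma 5

We move probability mass around closed polygons, so that every point receives as much as it gives. The acceptance rule is a cyclic version of the Metropolis rule [17].

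Let $|c|\le b$. Fix an integer $n$, a number $\eta\in(0,1)$, and the flat pieces of Appendix B. Let $Y_1=Y$. Given $(X_0,Y,Z)$, draw $Y_2,\dots,Y_n$ independently from $P_{Y|Z}$. The law $\nu$ of $(Y_1,\dots,Y_n,Z)$ is invariant under permutations of the $Y_j$. Put

$$U_j=\frac1n\sum_{l=1}^nc(Y_l)-c(Y_j).$$

Then $\sum_jU_j=0$, $|U_j|\le2b$, and $\|U_1-U\|\le b/\sqrt n$.

Let $r_\varepsilon$ be the density of the absolutely continuous part of the law of $(X_0,Y)$ with respect to $\mu\otimes P_Y$. Fix a piece $i$, write $\Phi(\boldsymbol t)=\boldsymbol t+\psi_i(\boldsymbol t)$, and define

$$f^\varepsilon(\boldsymbol t,\boldsymbol y_1)=f_i(\boldsymbol t)\min\{1,r_\varepsilon(\Phi(\boldsymbol t),\boldsymbol y_1)\}.$$

By A3, $f^\varepsilon\to f_i$ in $L^1(d\boldsymbol t\,d\nu)$. Since $X_0$ and $Z$ are independent given $Y$, the law of $(\boldsymbol\Pi_iX_0,Y_1,\dots,Y_n,Z)$ on the event $\{X_0\in K_i\}$ dominates $f^\varepsilon\,d\boldsymbol t\,d\nu$.

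Consider the map

$$\sigma(\boldsymbol t,\boldsymbol y_1,\dots,\boldsymbol y_n,\boldsymbol z)=(\boldsymbol t+\varepsilon\boldsymbol\Pi_i\boldsymbol u_1,\ \boldsymbol y_2,\dots,\boldsymbol y_n,\boldsymbol y_1,\ \boldsymbol z),$$

where $\boldsymbol u_1$ is the corresponding value of $U_1$. It preserves $d\boldsymbol t\,d\nu$, and $\sigma^n$ is the identity because the $U_j$ sum to zero. Hence

$$w=\min_{0\le j<n}f^\varepsilon\circ\sigma^j$$

is invariant under $\sigma$, and $w\le f^\varepsilon$.

Using an independent uniform RV, select an event $A_i\subset\{X_0\in K_i\}$ on which the law of $(\boldsymbol\Pi_iX_0,Y_1,\dots,Y_n,Z)$ is exactly $w\,d\boldsymbol t\,d\nu$. On $A_i$ set

$$X=\Phi(\boldsymbol\Pi_iX_0+\varepsilon\boldsymbol\Pi_iU_1),$$

and off $\bigcup A_i$ set $X=X_0$. The map $\sigma$ preserves $w\,d\boldsymbol t\,d\nu$ and fixes $\boldsymbol z$. Therefore $(X,Z)$ and $(X_0,Z)$ have the same law on each $A_i$, and hence overall.

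The translations in $\sigma^j$ have length at most $2nb\varepsilon$. By continuity of translation in $L^1$, each $f^\varepsilon\circ\sigma^j$ tends to $f_i$ in $L^1(d\boldsymbol t\,d\nu)$, and so does $w$. Thus $\mathbb P(A_i)\to\mu(K_i)$.

The quantity $|(X-X_0)/\varepsilon-\boldsymbol\Pi(X_0)U|$ is at most $4b\eta+|U_1-U|$ on $A_i$, and at most $2b$ off $\bigcup A_i$. Consequently,

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-1}\|X-X_0-\varepsilon\boldsymbol\Pi(X_0)U\|\le4b\eta+b/\sqrt n+2b\sqrt\eta .$$

Letting $\eta\to0$ and $n\to\infty$ sufficiently slowly with $\varepsilon$ proves the lemma.

## Appendix D: Proof of Theorem 3

For $c\in L^2(Y)$, let $e=\theta-\Lambda c$ and $V_c=Tc(Z)-Sc(Y)$. We have

$$\mathbb E[V_c^T\boldsymbol DV_c]=\langle c,\boldsymbol DS(I-S)c\rangle .$$

Together with (4), this gives

$$\|Sc\|^2+\mathbb E[V_c^T\boldsymbol DV_c]=\langle c,S\Lambda c\rangle=\langle\Lambda c,F\Lambda c\rangle .\tag{9}$$

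*Lower bound on the gain.* Apply Lemma 2 with $a=\varepsilon Tc$, followed by Lemma 4. Using $\phi=\varepsilon T\theta$ and $\|Tc\|^2=\|Sc\|^2+\mathbb E|V_c|^2$, we obtain

$$\begin{aligned}\liminf\varepsilon^{-2}G(\varepsilon Sc)&\ge2\langle\theta,Sc\rangle-\|Sc\|^2-\mathbb E[V_c^T\boldsymbol DV_c]\\&=\langle\theta,F\theta\rangle-\langle e,Fe\rangle .\end{aligned}\tag{10}$$

*Upper bound on the gain.* Let $c$ be bounded. Take $X$ from Lemma 5, and set

$$W=X_0-\varepsilon\boldsymbol\Pi(X_0)\,(I-S)c(Y).$$

This is a function of $(X_0,Y)$, so $(X,Y,Z,W)$ is admissible. In $L^2$ we have $X-W=\varepsilon\boldsymbol\Pi(X_0)V_c+o(\varepsilon)$. Since $V_c$ is bounded, A3 gives

$$\mathbb E|X-W|^2=\varepsilon^2\,\mathbb E[V_c^T\boldsymbol DV_c]+o(\varepsilon^2).$$

Furthermore, $\mathbb E[\boldsymbol\Pi(X_0)U|Y]=-\mathbb E[\boldsymbol\Pi(X_0)|Y]\,(I-S)c(Y)$, and $\mathbb E[\boldsymbol\Pi(X_0)|Y]\to\boldsymbol D$ in $L^2$. Hence $m_\varepsilon=\mathbb E[X|Y]/\varepsilon$ satisfies

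$$m_\varepsilon\ \to\ \theta-\boldsymbol D(I-S)c=Sc+e=F\theta+(I-F)e .\tag{11}$$

By (4) and (9),

$$\|Sc+e\|^2+\mathbb E[V_c^T\boldsymbol DV_c]=\langle\theta,F\theta\rangle+\langle e,(I-F)e\rangle .$$

Inequality (2) therefore yields

$$\varepsilon^{-2}G(g)\le\langle\theta,F\theta\rangle+\langle e,(I-F)e\rangle-\|g/\varepsilon-m_\varepsilon\|^2+o(1),\tag{12}$$

where the $o(1)$ term does not depend on $g$.

*Part (a).* The operator $\Lambda$ is self-adjoint and injective, so its range is dense. For any $\eta>0$ there is thus a bounded $c$ with $\|e\|\le\eta$. By (10) and (12), the lower and upper limits of $\varepsilon^{-2}\sup G$ lie within $\eta^2$ of $\langle\theta,F\theta\rangle$.

*Part (b).* With the same $c$, part (a) and (12) give $\limsup\|g_\varepsilon/\varepsilon-m_\varepsilon\|\le\eta$. By (11), $\limsup\|g_\varepsilon/\varepsilon-F\theta\|\le2\eta$, and $\eta$ is arbitrary.

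*Part (c).* Fix $c\in L^2(Y)$. Apply (11) and (12) with $g=\varepsilon Sc$ and with a bounded $c'$ in place of $c$. Letting $\varepsilon\to0$ and then $c'\to c$ in $L^2$ gives

$$\limsup\varepsilon^{-2}G(\varepsilon Sc)\le\langle\theta,F\theta\rangle+\langle e,(I-F)e\rangle-\|e\|^2 .$$

This matches (10).

*Part (d).* If $\boldsymbol D$ is invertible, then so is $\Lambda$, and we apply (c) with $c=\Lambda^{-1}\theta$. In general, $g^\delta=\varepsilon S\Lambda_\delta^{-1}\theta$, where $\Lambda_\delta=\Lambda+\delta(\boldsymbol I-\boldsymbol D)(I-S)$. The corresponding $e$ is $(I-\Lambda\Lambda_\delta^{-1})\theta$. Its spectral multipliers lie in $[0,1]$, and they tend to zero with $\delta$ at every positive point of the spectrum of $S$. Since $S$ has no kernel, dominated convergence gives $\|e\|\to0$.

## Appendix E: Proof of Theorem 8

Let $\varepsilon\le1/2$. Given $(Y,Z)$, let $s_1,s_2,\dots$ be independent signs, with $\mathbb P(s_1=1|Y,Z)=\frac12+\varepsilon\theta(Y)$ and all others fair. For a set $J$ of positive integers containing $1$, define

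$$X_J=\sum_{j\in J}2^{-j}s_j .$$

Each such family satisfies A3 with the given $\theta$. If $J$ is finite, the prior is discrete and $F=I$. If $J$ is cofinite, the prior has a density and $F=S$.

Let $R_J$ be the worst-case regret for the marginals of $X_J$. Suppose that $J$ and $J'$ agree on $\{1,\dots,L\}$, so that $|X_J-X_{J'}|\le2^{-L}$. Any law compatible with $X_J$ extends to one compatible with $X_{J'}$, by drawing $X_{J'}$ from its conditional law given $(X_J,Z)$. The two posterior means then differ by at most $2^{-L}$. By symmetry,

$$|R_J(g)^{1/2}-R_{J'}(g)^{1/2}|\le2^{-L}\quad\text{for all }g.$$

Both minimax values are at most one. It follows that an estimator whose regret is within $\tau\le1$ of the optimum for $J$ is within $\tau+8\cdot2^{-L}$ of the optimum for $J'$.

We now construct sets $J_n$, finite for odd $n$ and cofinite for even $n$, starting from $J_1=\{1\}$. Let $F_n$ be the corresponding operator, $I$ or $S$. Theorem 3(b) provides $\varepsilon_n<1/(n+1)$ such that every $g$ within $2\varepsilon_n^3$ of the optimum for $J_n$, at $\varepsilon=\varepsilon_n$, satisfies

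$$\|g/\varepsilon_n-F_n\theta\|\le1/n .$$

Choose $L_n>L_{n-1}$, with $L_0=1$, such that $8\cdot2^{-L_n}\le\varepsilon_n^3$. Let $J_{n+1}$ agree with $J_n$ up to $L_n$. Beyond $L_n$, let it contain all integers if $n$ is odd and none if $n$ is even.

The limit set $J$ agrees with each $J_n$ up to $L_n$. An estimator within $\varepsilon_n^3$ of the optimum for $J$ is therefore within $2\varepsilon_n^3$ of the optimum for $J_n$, which gives the asserted limits. Finally, $J$ is infinite, so the prior has no atoms. Its complement is infinite, so the prior is supported on a set of Lebesgue measure zero.
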